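# Training with Quantized Weights: An Exponentially Small Error Floor for Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** General convergence bounds for training $d$ weights on a grid of spacing $h$ stop at an error floor that is polynomial in $h\sqrt d$. We show that for analytic losses this floor can be made exponentially small. The method resamples one weight at a time at a temperature $\tau$ and evaluates only quantized models. On a nonconvex loss with Hessian entries at most $\ell$, it reaches in polynomial time a distribution that analytic statistics cannot tell apart from a nearly stationary distribution of full-precision Langevin training. The remaining error is a polynomial factor times $\exp(-\tau/(\ell h^2))$, provided the weight decay is at most $\ell$ and the strip of analyticity is wide enough. For convex losses the method has an optimal spectral gap. It also yields a quantized model with excess loss $\tilde O(h^2(\ell+\sum_k\min\{\lambda_k,\ell\}))$, where $\lambda_k$ bounds the $k$-th Hessian eigenvalue, and this is optimal up to logarithms. Used as the weight quantizer in distributed Adam with error feedback, the same sampler reproduces the corresponding full-precision run in total variation for exponentially many steps.

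## 1 Introduction

Low-precision weights reduce both the memory and the communication needed to train a model. Chen, Shen, Huang and Liu [1] analyzed a distributed Adam that quantizes both updates and weights. Error feedback removes the effect of quantized updates. Quantized weights leave a term proportional to $\delta_x=\sup_x\|x-Q_x(x)\|$ in their bound, however long training runs. On a uniform grid, $\delta_x=h\sqrt d/2$.

This bound gets worse as models grow, yet experiments find that larger models lose less from quantization [9]. Two questions are involved. Does a coarse grid contain models as good as the full-precision ones? If so, can they be found, or does the grid create new traps? We answer both for analytic losses, using three components.

**Loss-aware rounding.** We change one weight at a time and choose its value by a softmax of the loss. The grid then has to resolve only the curvature $\ell$ along a single weight. This can be $d$ times smaller than the smoothness constant.

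**Analyticity.** Smoothness alone lets a loss behave differently between grid points without leaving any trace on the grid. Least squares, logistic and softmax losses, and tanh networks are analytic, so their values between grid points are tightly constrained by their values on it.

**Interpolation of square roots.** The usual way to compare a distribution on the grid with a density is to spread each atom over its cell. This can change the loss by order $d\ell h^2$. We instead apply band-limited interpolation to the *square root* of the distribution. The map is an isometry in every dimension, and its errors add over coordinates.

Our contributions are as follows.

- For nonconvex analytic losses, quantization creates no spurious nearly stationary states once $\tau/(\ell h^2)$ is logarithmically large. Any Poincaré inequality for full-precision training then gives polynomial mixing on the grid.
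- For convex losses we prove an optimal spectral gap. We determine the loss due to quantization up to logarithms and attain it in polynomial time.
- We carry the results to the parameter-server model, with any optimizer and any compression of updates.

The results require analyticity, which excludes ReLU. They concern a new rounding rule, and they are false for nearest-point rounding (Section 5). The nonconvex benchmark is full-precision training at the same positive temperature. The polynomial running times are not optimized.

## 2 Related Works

### 2.1 Training with Quantized Weights

Floors that are polynomial in $h$ appear for convex losses in [2, 3], for Adam in [1], for Langevin dynamics in [5], and for training without master weights in [6]. Li and De Sa [4] remove the explicit dimension under $\ell_1$ bounds on gradients, but keep a polynomial floor. Other results use special structure, such as a local valley model [7] or the kernel regime of a two-layer network [8].

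Post-training methods use curvature [10] or low-rank gradients [12] to correlate the rounding errors. For a *known quadratic*, the Gram–Schmidt walk gives excess loss $O(h^2\sum_k\min\{\lambda_k,\ell\})$ [11]. Theorem 3.3 attains this order, up to logarithms, for an unknown convex loss whose Hessian eigenvectors may change from point to point.

| Work | Losses | Benchmark | Error from the grid |
|---|---|---|---|
| [2] | convex | minimum | $O(h\sqrt d)$ |
| [1] | smooth nonconvex | stationary point | $O(h\sqrt d)$ |
| [5] | strongly convex | Langevin equilibrium | polynomial in $h$ and $d$ |
| [11] | known quadratic | given model | $O(h^2\sum_k\min\{\lambda_k,\ell\})$ |
| Theorem 3.1 | analytic nonconvex | nearly stationary Langevin law | exponentially small |
| Theorem 3.3 | analytic convex | minimum | $\tilde O(h^2(\ell+\sum_k\min\{\lambda_k,\ell\}))$ |

### 2.2 Sampling on a Grid

Classical grid samplers need the target to be regular across a whole cell [14, 15]. Gaussians are an exception: the sampler of Gentry, Peikert and Vaikuntanathan [13] needs only logarithmic resolution along each basis vector. This is the closest precedent for our threshold. Their method relies on linear algebra, whereas ours is a local chain and applies to nonconvex potentials.

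Several tools are borrowed.

- The exponential accuracy of grid sums is classical [16, 17].
- Stationarity through entropy dissipation follows [18, 19].
- Fourier interpolation of square-root densities is used in quantum algorithms [20].
- Theorem 3.2 uses spectral independence [21], an induction going back to [22], and a continuous inequality implied by [23].
- The smoothed objective (2) is the local entropy of [26].

To our knowledge, the transfer of stationarity and of spectral gaps to a grid, under conditions on single coordinates, is new.

## 3 Main Results

We minimize $f:\mathbb R^d\to\mathbb R$ while evaluating it only on $h\mathbb Z^d$. The letter $C$ denotes absolute constants that may change between occurrences.

**Assumption 1.** The function $f$ is $C^2$ and bounded below. There are $\ell,R>0$ such that, for all $x,j,k$, the map $t\mapsto\partial_jf(x+te_k)$ extends holomorphically to the strip $|\operatorname{Im}t|\le R$, where its derivative has modulus at most $\ell$.

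Thus $\ell$ bounds the *entries* of the Hessian. Given a center $y\in\mathbb R^d$, a temperature $\tau>0$ and a weight decay $\gamma>0$, put
$$U(x)=\frac{f(x)}{\tau}+\frac{\|x-y\|^2}{2\sigma^2},\qquad \sigma^2=\frac\tau\gamma .\tag{1}$$
Let $\mu=\mu^y$ and $\mu_h=\mu_h^y$ be the probability laws proportional to $e^{-U}$ on $\mathbb R^d$ and on $h\mathbb Z^d$.

**Assumption 2.** The *resolution* $a$ satisfies $1\le a\le\min\{R/h,\ \tau/(\ell h^2),\ \sigma^2/h^2\}$.

Let $w_0$ be a grid point nearest to $y$, and set
$$\Delta=f(w_0)-\inf f,\qquad H=\frac\Delta\tau+d\log\frac{6\sigma}h,\qquad K=2+d+\frac\Delta\tau+\frac\sigma h .$$

Full-precision Langevin training is $dx=-\nabla U\,dt+\sqrt2\,dB$. When its law is $\tilde\nu$, it decreases $\mathrm{KL}(\tilde\nu\|\mu)$ at the rate
$$I(\tilde\nu\|\mu)=4\int\|\nabla\sqrt{\tilde\nu/\mu}\|^2\,d\mu .$$
Small $I$ is the standard analogue of a small gradient for noisy nonconvex training [18].

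A *statistic* is a continuous $u:\mathbb R^d\to\mathbb R$ that extends holomorphically along every coordinate line, with
$$|u(x+ive_k)|\le1+\|x-y\|^2/\sigma^2\qquad(|v|\le ah).$$
Put $\operatorname{dist}(\nu,\nu')=\sup_u|\mathbb E_\nu u-\mathbb E_{\nu'}u|$, where $u$ ranges over statistics. After division by $K^C$, both $(f-f(w_0))/\tau$ and $h^2\|\nabla f\|^2/\tau^2$ are statistics. So is any prediction of the model that is analytic and bounded by one on these strips.

### 3.1 Single-Machine Analysis

> **Algorithm 1 (Gibbs rounding).** Start at $w_0$. For $t=1,\dots,T$:
> 1. Choose $j\in\{1,\dots,d\}$ uniformly.
> 2. Set $w_t=w_{t-1}+se_j$, drawing $s\in h\mathbb Z$ with probability proportional to $\exp(-U(w_{t-1}+se_j))$.

Proposition 3.5 shows that polynomially many candidate values of $s$ suffice.

#### 3.1.1 Nonconvex Losses

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and suppose that*
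$$\varepsilon_T:=K^C\big(T^{-1/2}+e^{-a}\big)\le1 .$$
*Let $\nu$ be the law of $w_t$ for $t$ uniform in $\{0,\dots,T-1\}$. Then there is a probability density $\tilde\nu$ on $\mathbb R^d$ with*
$$\operatorname{dist}(\nu,\tilde\nu)\le\varepsilon_T,\qquad h^2I(\tilde\nu\|\mu)\le\varepsilon_T^2 .$$

**Corollary 3.1.1.** *In the same setting, $\operatorname{dist}(\mu_h,\mu)\le K^Ce^{-a}$. If $\mu$ satisfies the Poincaré inequality $\operatorname{Var}_\mu G\le C_P\,\mathbb E_\mu\|\nabla G\|^2$, then the law of $w_T$ is within $(1+\sqrt{C_P}/h)\,\varepsilon_T$ of $\mu_h$ in total variation.*

**Remark.** Resolution $a=C\log(K/\varepsilon)$ suffices for accuracy $\varepsilon$. Wherever the quantized chain stalls, full-precision training has a nearly stationary law with almost the same expected loss and predictions. The theorem does not say that full-precision training from $w_0$ would reach that particular law.

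#### 3.1.2 Convex Losses

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Suppose that $\nabla^2f\succeq-\ell I$, $\gamma\ge8\ell\log(ed)$ and $a\ge C\log^2(2d)$. Then Algorithm 1 has spectral gap at least $1/(ed)$. The law of $w_T$ is within $\exp(H/2-T/(ed))$ of $\mu_h$ in total variation.*

No random-scan Gibbs sampler has a gap above $1/d$. The theorem allows the largest Hessian eigenvalue to be as large as $d\ell$.

To minimize $f$ itself, we let the center move.

> **Algorithm 2 (Averaged latent weights).** For $k=0,\dots,n-1$:
> 1. Run Algorithm 1 with center $y_k$, and call its last iterate $w^{(k)}$.
> 2. Set $y_{k+1}=(1-\alpha)y_k+\alpha w^{(k)}$.
>
> Return $w^{(k)}$ for a uniformly random $k$.

**Theorem 3.3.** *Let $f$ be convex and satisfy Assumption 1, with a minimizer $x^*$ within distance $r>0$ of $y_0$. Suppose that the $k$-th largest eigenvalue of $\nabla^2f(x)$ is at most $\lambda_k$ for all $x$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$. Put $A=2d+r/h$ and choose*
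$$a=C\log^2A,\quad\gamma=8\ell\log(ed),\quad\tau=a\gamma h^2,\quad\alpha=\frac1{4d},\quad n=\Big\lceil\frac{dr^2}{\sigma^2}\Big\rceil .$$
*If $R\ge ah$, then after $A^C$ coordinate updates Algorithm 2 returns, with probability at least $3/4$, a grid point $w$ with*
$$f(w)-f(x^*)\le Ch^2\log^4\!A\;\Big(\ell+\sum_{k=1}^d\min\{\lambda_k,\ell\}\Big).$$
*Conversely, some convex quadratic with these bounds $\ell$ and $\lambda_k$ has excess loss at least $\frac{h^2}8\sum_k\min\{\lambda_k,\ell\}$ at every grid point.*

**Remark.** The two bounds match up to logarithms whenever $\lambda_1\ge\ell$. In the convex case, therefore, the positive temperature costs at most logarithmic factors in the worst case.

### 3.2 Multi-Worker Analysis

The sampler can also serve as the weight quantizer of a gradient method. With $Z\sim N(0,I)$, define
$$F(y)=-\tau\log\mathbb E\,e^{-f(y+\sigma Z)/\tau},\qquad g(y)=\gamma\,(y-w+\sigma Z),\tag{2}$$
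where $w$ is independent of $Z$. If $w\sim\mu^y$, then $g(y)$ is an unbiased estimate of $\nabla F(y)$. The quantized estimate takes $w\sim\mu_h^y$ instead.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. Consider any procedure that accesses $f$ through $M$ adaptive calls of $g$. The laws of its entire run under quantized calls and under full-precision calls differ by at most $4Mde^{-3a}$ in total variation.*

This covers $T$ steps of Adam on $N$ workers, with $M=NT$, any update quantizer, and error feedback. Every guarantee for unbiased stochastic gradients of $F$ transfers, with the stated extra failure probability and no $\delta_x$ term. The calls can be approximated in polynomial time whenever Corollary 3.1.1 or Theorem 3.2 gives polynomial mixing. Their total variation errors add.

Algorithm 1 can itself be run with stochastic losses and one-bit messages. Let $f=\frac1N\sum_i\mathbb E f_i(\cdot\,;\xi)$, where the workers may hold different data. Restrict the chain to the box $\|w-w_0\|_\infty\le\rho h$, and suppose that $|f_i(w;\xi)|\le B$ there.

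For each candidate $w$, each worker starts with $e=0$ and repeats the error-feedback step of [27] on $m$ fresh samples:
$$q\leftarrow B\operatorname{sign}(f_i(w;\xi)+e),\qquad e\leftarrow f_i(w;\xi)+e-q ,$$
with $\operatorname{sign}0=1$. The server uses the average of the messages $q$ in place of $f(w)$.

**Proposition 3.5.** *Let $0<\varepsilon<1/2$, $\beta=BT/(\tau\varepsilon)$ and $\rho=\lceil1+2(\sigma/h)\sqrt{H+\log(T/\varepsilon)}\rceil$. If $m\ge C(\beta+\beta^2\log(\rho T/\varepsilon)/N)$, then the distributed trajectory is within $4\varepsilon$ of that of Algorithm 1 in total variation.*

## 4 Proof Details

### 4.1 Proof of Theorem 3.1

**Notation 1.** Rescale so that $h=1$. In this subsection, translate so that $w_0=0$. Then $\|y\|_\infty\le\frac12$, $\sigma\ge1$, $a\le K^2$ and $H\le CK^2$. Write $X\lesssim Y$ for $X\le K^CY$.

Along coordinate lines, $|U''|\le2/a$ on the strip of half-width $a$. Hence
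$$|U(x+ive_k)-U(x)-iv\,\partial_kU(x)|\le v^2/a\qquad(|v|\le a).\tag{3}$$
Since $\|\nabla^2f\|\le d\ell$, we have $\|\nabla f(0)\|^2\le2d\ell\Delta$. It follows that $|\partial_jU(x+ive_k)|\lesssim1+\|x\|$.

Let $P_j$ be the kernel that resamples coordinate $j$. Call a law $\nu$ on $\mathbb Z^d$ *dominated* if $\nu\le e^{U(0)-U}=\mu_h/\mu_h(0)$. Each $P_j$ preserves domination, so the law $\nu_t$ of $w_t$ is dominated.

**Lemma 4.1.**

*(a) Let $b\ge1$. Suppose that $G$ is holomorphic on $|\operatorname{Im}t|\le b$, tends uniformly to zero at infinity there, and satisfies $\int|G(t+iv)|\,dt\le M$ for $|v|\le b$. Then $|\sum_{\mathbb Z}G-\int G|\le3Me^{-2\pi b}$.*

*(b) Let $V$ be a continuous real function of at most $d$ variables that grows at least quadratically. Suppose that along coordinate lines it is holomorphic on $|\operatorname{Im}t|\le a$, with $|V''|\le3/a$. Replacing any of the integrals in $\int e^{-V}$ by sums over $\mathbb Z$ changes its value by a factor between $e^{-\delta}$ and $e^\delta$, where $\delta:=2de^{-3a}$.*

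*Proof.* Part (a) is Theorem 5.1 of [17], which gives the bound $2M/(e^{2\pi b}-1)$. For (b), Taylor's formula gives $|e^{-V(t+iv)}|\le e^{3a/2}e^{-V(t)}$. The relative error on one line is therefore at most $3e^{3a/2-2\pi a}\le e^{-3a}$. Apply this to one coordinate at a time. ∎

**Lemma 4.2.** *With sums over $\mathbb Z$, integrals over $\mathbb R$, or any mixture of the two,*
$$\sum_xe^{U(0)-U(x)}\,e^{\|x-y\|^2/(4\sigma^2)}\le e^H .$$
*In particular, $\log(1/\mu_h(0))\le H$. Every dominated $\nu$ satisfies $\mathbb E_\nu\|x-y\|^2\le4\sigma^2H$. For $\rho_0=C_0K^3$, with $C_0$ a large absolute constant, it also satisfies*
$$\sum_{\|x\|_\infty>\rho_0}(1+\|x\|^2)\,\nu(x)\le e^{-2a}.\tag{4}$$

*Proof.* We have $U(0)-U(x)\le\Delta/\tau+d/8-\|x-y\|^2/(2\sigma^2)$. Each one-dimensional sum or integral of $e^{-(t-y_j)^2/(4\sigma^2)}$ is at most $1+2\sqrt\pi\sigma\le6e^{-1/8}\sigma$. This proves the first bound. The moment and tail bounds follow from Jensen's and Markov's inequalities. ∎

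**Lemma 4.3.** *Put $\mathcal E(\nu)=\sum_j\mathrm{KL}(\nu\|\nu P_j)$. Then $\frac1T\sum_{t<T}\mathcal E(\nu_t)\le dH/T$.*

*Proof.* The chain rule gives $\mathrm{KL}(\nu\|\mu_h)=\mathrm{KL}(\nu\|\nu P_j)+\mathrm{KL}(\nu P_j\|\mu_h)$. By convexity,
$$\mathrm{KL}(\nu_{t+1}\|\mu_h)\le\mathrm{KL}(\nu_t\|\mu_h)-\mathcal E(\nu_t)/d .$$
Sum over $t$ and use $\mathrm{KL}(\nu_0\|\mu_h)\le H$. ∎

**Notation 2.** For $\psi\in\ell^2(\mathbb Z)$, let
$$S\psi(t)=\sum_n\psi(n)\frac{\sin\pi(t-n)}{\pi(t-n)} .$$
By the sampling theorem, $S$ is an isometry onto the $L^2$ functions with spectrum in $[-\pi,\pi]$, and its inverse is restriction to $\mathbb Z$. Let $D=S^{-1}\frac d{dt}S$, so that $\|D\|\le\pi$. Let $\Pi$ be the orthogonal projection onto the frequencies $\pi/2<|\theta|\le\pi$.

In $d$ variables, $S_k,D_k,\Pi_k$ act on coordinate $k$, and $S=S_1\cdots S_d$. Norms of functions are $\ell^2$ or $L^2$ norms unless marked otherwise.

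The next lemma says that a nearly stationary law has a nearly band-limited square root.

**Lemma 4.4.** *Let $\nu$ be dominated, and put $\psi=\sqrt\nu$ and $\epsilon=\sqrt{\mathcal E(\nu)}+e^{-a}$. For every $j$,*
$$\|\Pi_j\psi\|+\|(D_j+\tfrac12\partial_jU)\psi\|\lesssim\epsilon .$$

*Proof.* Fix a line in direction $j$, and let $\varphi=e^{-U/2}$ on it. By (3), $|\varphi(t\pm ia)|\le e^{a/2}\varphi(t)$. Shifting the contour in the Fourier transform and applying Plancherel's theorem gives
$$\int e^{2a|\theta|}|\hat\varphi|^2\le2e^a\int|\hat\varphi|^2 .$$

Split $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ carries the frequencies $|\theta|\le\pi/2$. Since $(\pi-1)/2>1$, the Sobolev norm of the remainder satisfies $\|\varphi_1\|_{W^{2,2}}\le Ce^{-a}\|\varphi\|_{L^2}$.

Every $G\in W^{1,2}(\mathbb R)$ obeys $\|G\|_{\ell^2}\le C\|G\|_{W^{1,2}}$. Lemma 4.1 on a single line gives $\|\varphi\|_{L^2}\le2\|\varphi\|_{\ell^2}$. On $\mathbb Z$ we have $\Pi\varphi_0=0$ and $D\varphi_0=\varphi_0'$. Therefore
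$$\|\Pi\varphi\|_{\ell^2}+\|D\varphi-\varphi'\|_{\ell^2}\le Ce^{-a}\|\varphi\|_{\ell^2},\qquad\text{where }\varphi'=-\tfrac12(\partial_jU)\varphi .$$

On each such line, $\psi_j=\sqrt{\nu P_j}$ is a multiple of $\varphi$. Summing squares over the lines proves the claim for $\psi_j$, with bound $Ce^{-a}$.

To pass to $\psi$, use $\|\psi-\psi_j\|^2\le\mathrm{KL}(\nu\|\nu P_j)$. The operators $\Pi_j$ and $D_j$ are bounded, and $|\partial_jU|\lesssim1$ on $\|x\|_\infty\le\rho_0$. Outside that box, apply (4) to both $\nu$ and $\nu P_j$. ∎

On such functions, interpolation nearly commutes with multiplication.

**Lemma 4.5.** *Let $u$ be continuous on $\mathbb R^d$. Suppose that along every coordinate line it extends holomorphically to $|\operatorname{Im}t|\le a$, with modulus at most $B$. For every $\psi\in\ell^2(\mathbb Z^d)$,*
$$\|u\,S\psi-S(u\psi)\|\le CB\Big(\sum_k\|\Pi_k\psi\|+de^{-a}\|\psi\|\Big).$$

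*Proof.* First let $d=1$. Fix a smooth Fourier multiplier $m$ that equals one on $[-\frac32,\frac32]$ and is supported in $(-\frac\pi2,\frac\pi2)$. Let $u_0$ be the result of applying it to $u$. Shifting contours gives
$$u-u_0=k_+*u(\cdot-ia)+k_-*u(\cdot+ia),\qquad\hat k_\pm(\theta)=(1-m(\theta))e^{-a|\theta|}\mathbf 1_{\pm\theta>0}.$$
Since $\|k_\pm\|_{L^1}\le C\|\hat k_\pm\|_{W^{1,2}}\le Ce^{-a}$, we obtain $\|u-u_0\|_\infty\le CBe^{-a}$.

Put $\psi_0=\psi-\Pi\psi$. The product $u_0\,S\psi_0$ lies in $L^2$ and has spectrum in $[-\pi,\pi]$, so it equals $S(u_0\psi_0)$. Hence
$$\|uS\psi-S(u\psi)\|\le2B\|\Pi\psi\|+2\|u-u_0\|_\infty\|\psi\|.\tag{5}$$

For general $d$, write
$$uS\psi-S(u\psi)=\sum_{k=1}^dS_{k+1}\cdots S_d\,(uS_k-S_ku)\,S_1\cdots S_{k-1}\psi .$$
In the $k$-th term, apply (5) on each line in direction $k$. The other $S_l$ are isometries and commute with $\Pi_k$. The term therefore has norm at most $2B\|\Pi_k\psi\|+CBe^{-a}\|\psi\|$. ∎

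**Lemma 4.6.** *In the setting of Lemma 4.4, there is a smooth real function $\Psi$ on $\mathbb R^d$ such that, for every $j$ and every statistic $u$,*
$$\|\Psi-S\psi\|\lesssim\epsilon,\qquad\Big|\int u\Psi^2-\mathbb E_\nu u\Big|\lesssim\epsilon,\qquad\|(\partial_j+\tfrac12\partial_jU)\Psi\|\lesssim\epsilon .$$

*Proof.* Let $\chi_0(t)=\Pr(|t+aZ|\le2\rho_0)$ for a standard normal $Z$. This function is entire. From the Gaussian density, for $|v|\le a$,
$$|\chi_0(t+iv)|,\ |\chi_0'(t+iv)|\le2\exp\!\big(-(|t|-2\rho_0)_+^2/(2a^2)\big).$$
On the real line $0\le\chi_0\le1$. For $|t|\le\rho_0$, both $1-\chi_0$ and $|\chi_0'|$ are at most $e^{-a}$.

Put $\chi(x)=\prod_k\chi_0(x_k)$ and $\Psi=\chi\,S\psi$. The functions $\chi$, $\partial_j\chi$, $\chi\,\partial_jU$ and $\chi^2u$ all satisfy the hypothesis of Lemma 4.5 with $B\lesssim1$. By (4),
$$\|(1-\chi)\psi\|+\|(\partial_j\chi)\psi\|+|\mathbb E_\nu(1-\chi^2)u|\lesssim e^{-a}.$$

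Write $\approx$ for equality up to an error $\lesssim\epsilon$. Lemmas 4.4 and 4.5 give $\Psi\approx S(\chi\psi)\approx S\psi$. They also give
$$\int u\Psi^2=\langle S\psi,\chi^2u\,S\psi\rangle\approx\langle\psi,\chi^2u\psi\rangle\approx\mathbb E_\nu u .$$

Since $\|\Pi_kD_j\psi\|\le\pi\|\Pi_k\psi\|$, Lemma 4.5 gives an error $\lesssim\epsilon$ for $D_j\psi$ as well. Thus
$$\begin{aligned}(\partial_j+\tfrac12\partial_jU)\Psi&=\chi\,SD_j\psi+(\partial_j\chi+\tfrac12\chi\,\partial_jU)\,S\psi\\&\approx S\big[\chi\,(D_j+\tfrac12\partial_jU)\psi+(\partial_j\chi)\psi\big]\approx0,\end{aligned}$$
where the last step uses Lemma 4.4. ∎

*Proof of Theorem 3.1.* The law $\nu=\frac1T\sum_{t<T}\nu_t$ is dominated. Joint convexity of relative entropy and Lemma 4.3 give $\mathcal E(\nu)\le dH/T$.

Take $\Psi$ from Lemma 4.6. The statistic $u=1$ gives $|\|\Psi\|^2-1|\lesssim T^{-1/2}+e^{-a}$. This error is at most $\frac12$ if the constant in $\varepsilon_T$ is large enough. Put $\tilde\nu=\Psi^2/\|\Psi\|^2$.

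The bound on $\operatorname{dist}(\nu,\tilde\nu)$ follows from Lemma 4.6 and $|\mathbb E_\nu u|\le1+4H$. The second bound follows from the same lemma, because
$$I(\tilde\nu\|\mu)=\frac4{\|\Psi\|^2}\sum_j\|(\partial_j+\tfrac12\partial_jU)\Psi\|^2 .\qquad∎$$

*Proof of Corollary 3.1.1.* Here $\delta\le1$. In $\sum ue^{-U}$, replace sums by integrals one coordinate at a time. By (3) and Lemma 4.1(a), each replacement costs at most $3e^{a-2\pi a}$ times a mixed integral of $(1+\|x-y\|^2/\sigma^2)e^{-U}$. Lemma 4.1(b), Lemma 4.2 and Jensen's inequality bound that integral by $C(1+H)\sum e^{-U}$. Normalizing proves the first claim.

For the second claim, choose $t<T$ with $\mathcal E(\nu_t)\le dH/T$. Apply Lemma 4.6 to $\nu_t$, and also to $\mu_h$, which is dominated and has $\mathcal E(\mu_h)=0$. In each case apply the Poincaré inequality to $\Psi/\sqrt\mu$. Both unit vectors $S\sqrt{\nu_t}$ and $S\sqrt{\mu_h}$ then lie within
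$$K^C(1+\sqrt{C_P})(T^{-1/2}+e^{-a})$$
of $\pm\sqrt\mu$. The map $S$ is an isometry and both square roots are nonnegative, so $\|\sqrt{\nu_t}-\sqrt{\mu_h}\|$ is at most twice this amount. This norm bounds the total variation distance to $\mu_h$, which does not increase from time $t$ to time $T$. ∎

### 4.2 Proof of Theorem 3.2

**Notation 3.** Keep $h=1$ and put $\Lambda_\pm=(\gamma\pm\ell)/\tau$. Then $\nabla^2U\succeq\Lambda_-I$ and $\partial_j^2U\le\Lambda_+\le2/a$. Also
$$\eta_0:=\frac{\Lambda_+}{\Lambda_-}-1\le\frac2{7\log(ed)} .$$
For a law $\nu$ and functions $G_1,\dots,G_d$ of one variable, put
$$\mathcal Q_\nu(G)=\operatorname{Var}_\nu\Big(\sum_jG_j(x_j)\Big)-(1+\eta_0)\sum_j\operatorname{Var}_\nu G_j(x_j).$$

**Lemma 4.7** (cf. [23]). *$\mathcal Q_\mu(G)\le0$ for all square-integrable $G_j$.*

*Proof.* Center each $G_j$. For $\zeta\in C_c^\infty$, put $L_j\zeta=\partial_j^2\zeta-\partial_jU\,\partial_j\zeta$ and $L=\sum_jL_j$. Integration by parts under $\mu$ gives
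$$\begin{aligned}\sum_j\mathbb E(L_j\zeta)^2&=\sum_j\mathbb E\big[(\partial_j^2\zeta)^2+\partial_j^2U\,(\partial_j\zeta)^2\big]\\&\le(1+\eta_0)\,\mathbb E\big[\|\nabla^2\zeta\|_F^2+\nabla\zeta^\top\nabla^2U\,\nabla\zeta\big]=(1+\eta_0)\,\mathbb E(L\zeta)^2 .\end{aligned}$$

The function $L_j\zeta$ has mean zero given the coordinates other than $j$. Hence
$$\mathbb E\Big[L\zeta\sum_jG_j\Big]=\sum_j\mathbb E[G_jL_j\zeta]\le\Big((1+\eta_0)\sum_j\mathbb EG_j^2\Big)^{1/2}\big(\mathbb E(L\zeta)^2\big)^{1/2}.$$
The functions $L\zeta$ are dense among the mean-zero functions in $L^2(\mu)$ [24], which proves the claim. ∎

**Lemma 4.8.** *Put $\eta=1/(2\log(ed))$. Under $\mu_h$, and under any of its conditional laws obtained by fixing coordinates,*
$$\operatorname{Var}\Big(\sum_jg_j(x_j)\Big)\le(1+\eta)\sum_j\operatorname{Var}g_j(x_j).$$

*Proof.* Fixing coordinates preserves the hypotheses, so it suffices to treat $\mu_h$. On tuples of centered functions, with $\|g\|^2=\sum_j\mathbb E_{\mu_h}g_j^2$, define
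$$(\mathcal Mg)_j=\sum_{k\ne j}\mathbb E_{\mu_h}[g_k(x_k)\mid x_j].$$
This operator is self-adjoint and bounded, and $\langle g,\mathcal Mg\rangle=\operatorname{Var}(\sum_jg_j)-\|g\|^2$. We must show that its spectrum lies below $\eta$. The idea is that $\mathcal Mg$ is nearly analytic even when $g$ is not.

*Step 1: the marginals have no zeros in a strip.* Let $p_j$ and $p_{jk}$ be the one- and two-dimensional marginal densities of $\mu$. Put $b=\sqrt{a/8}$. For $|v|\le b$, inequality (3) gives
$$|p_j(s+iv)|\le e^{1/8}p_j(s),\qquad|p_{jk}(s+iv,t)|\le e^{1/8}p_{jk}(s,t).$$

For a density proportional to $e^{-V}$ with $V$ strongly convex, the Brascamp–Lieb inequality [25] states that $\operatorname{Var}G\le\mathbb E[\nabla G^\top(\nabla^2V)^{-1}\nabla G]$. Apply it to $G=\partial_jU$ given $x_j=s$. The Schur complement of $\nabla^2U$ is nonnegative, so
$$\operatorname{Var}(\partial_jU\mid x_j=s)\le\Lambda_+\le2/a .$$
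Thus $|\mathbb E[e^{-iv\partial_jU}\mid x_j=s]|\ge\frac78$. By (3),
$$|p_j(s+iv)|\ge\big(\tfrac78-(e^{1/8}-1)\big)p_j(s)\ge\tfrac12p_j(s).$$

*Step 2: an analytic version of $\mathcal Mg$.* For bounded $g$, define
$$G_j(z)=\sum_{k\ne j}\sum_{t\in\mathbb Z}g_k(t)\,\frac{p_{jk}(z,t)}{p_j(z)} .$$
For real $z$, let $\bar G_j(z)$ be the same expression with $|g_k|$ in place of $g_k$. By Step 1, $G_j$ is holomorphic and bounded on the strip, with $|G_j(s+iv)|\le3\bar G_j(s)$.

By Lemma 4.1(b), the marginals of $\mu_h$ agree with $p_j$ and $p_{jk}$ within a factor $e^{\pm2\delta}$. Likewise, $\sum_tp_{jk}(s,t)$ agrees with $p_j(s)$ within a factor $e^{\pm\delta}$ for real $s$. The Cauchy–Schwarz inequality therefore gives
$$\int\bar G_j^2\,p_j+\sum_{\mathbb Z}\bar G_j^2\,p_j\le Cd\|g\|^2 .\tag{6}$$
On the integers, we also have $|G_j-(\mathcal Mg)_j|\le C\delta\,\bar G_j$.

*Step 3: comparison.* Apply Lemma 4.1(a) to $G_jp_j$, to $G_j^2p_j$, and successively in both variables to $G_j(s)G_k(t)p_{jk}(s,t)$. In each case, (6) and Cauchy–Schwarz bound the integral of the majorant. Together with Step 2, this gives
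$$|\mathcal Q_{\mu_h}(\mathcal Mg)-\mathcal Q_\mu(G)|\le\kappa\|g\|^2,\qquad\kappa=(2d)^C(\delta+e^{-2\pi b}).$$

By Lemma 4.7,
$$\langle g,(\mathcal M^3-\eta_0\mathcal M^2)g\rangle=\mathcal Q_{\mu_h}(\mathcal Mg)\le\kappa\|g\|^2 .$$
Bounded tuples are dense, so every spectral value $\lambda>\eta_0$ of $\mathcal M$ satisfies $(\lambda-\eta_0)^3\le\lambda^2(\lambda-\eta_0)\le\kappa$. For $a\ge C\log^2(2d)$, this gives $\lambda\le\eta$. ∎

*Proof of Theorem 3.2.* Consider a conditional law with $k\ge2$ free coordinates, and a square-integrable function $G$. Put $g_j=\mathbb E[G\mid x_j]$. Then $\sum_j\operatorname{Var}g_j=\operatorname{Cov}(G,\sum_jg_j)$. Lemma 4.8 and Cauchy–Schwarz give $\sum_j\operatorname{Var}g_j\le(1+\eta)\operatorname{Var}G$.

Put $\mathcal D(G)=\sum_j\mathbb E\operatorname{Var}(G\mid x_{-j})$. Let $c_k$ be the least constant such that $\operatorname{Var}G\le c_k\mathcal D(G)$ for all conditional laws with $k$ free coordinates. Then $c_1=1$, and
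$$k\operatorname{Var}G=\sum_j\big(\operatorname{Var}g_j+\mathbb E\operatorname{Var}(G\mid x_j)\big)\le(1+\eta)\operatorname{Var}G+(k-1)c_{k-1}\mathcal D(G).$$
Hence
$$c_d\le\prod_{m=1}^{d-1}(1-\eta/m)^{-1}\le e^{2\eta\log(ed)}=e .$$

The Dirichlet form of Algorithm 1 is $\mathcal D/d$, which proves the gap. Its kernel is an average of orthogonal projections, so it is positive semidefinite. The total variation distance at time $T$ is therefore at most $\mu_h(w_0)^{-1/2}e^{-T/(ed)}$. Apply Lemma 4.2. ∎

### 4.3 Proof of Theorem 3.3

**Notation 4.** Keep $h=1$. We may replace $\lambda_k$ by $\min\{\lambda_k,d\ell\}$. Put $f^*=f(x^*)$ and
$$\Phi=\tau\sum_k\log(1+\lambda_k/\gamma).$$
Let $m(y)$ and $m_h(y)$ be the means of $\mu^y$ and $\mu_h^y$.

The function $F$ in (2) is convex, because a convolution of log-concave functions is log-concave [25]. Differentiation gives $\nabla F(y)=\gamma(y-m(y))$ and $\nabla^2F\preceq\gamma I$. Also $F\ge f^*$.

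**Lemma 4.9.** *For every $y$,*
$$F(y)\le f(y)+\Phi,\qquad\mathbb E_{\mu_h^y}f\le F(y)+2\tau\delta,$$
$$\|m_h(y)-m(y)\|^2\le4\sigma^2\delta,\qquad\mathbb E_{\mu_h^y}\|w-m(y)\|^2\le C\sigma^2d .$$

*Proof.* The map $x\mapsto v=\sigma^2\nabla U(x)$ is a diffeomorphism, with Jacobian $\det(I+\nabla^2f/\gamma)\le e^{\Phi/\tau}$. Strong convexity gives $U(x)\le\min U+\|v\|^2/(2\sigma^2)$. Hence
$$\int e^{-U}\ge e^{-\Phi/\tau-\min U}(2\pi\sigma^2)^{d/2}.$$
Since $\tau\min U\le f(y)$, the first bound follows.

The relative entropy of $\mu_h^y$ with respect to the discrete Gaussian centered at $y$ is nonnegative. This says that
$$\mathbb E_{\mu_h^y}f\le-\tau\log\frac{\sum_we^{-U(w)}}{\sum_we^{-\|w-y\|^2/(2\sigma^2)}} .$$
Lemma 4.1(b) gives the second bound.

By the Brascamp–Lieb inequality, every linear tilt of $\mu^y$ has covariance at most $\sigma^2I$. Linear tilts also preserve the hypotheses of Lemma 4.1(b). Therefore
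$$\mathbb E_{\mu_h^y}e^{\langle\theta,w-m\rangle}\le e^{2\delta}\,\mathbb E_{\mu^y}e^{\langle\theta,x-m\rangle}\le e^{2\delta+\sigma^2\|\theta\|^2/2}.$$
Jensen's inequality with $\theta=(m_h-m)/\sigma^2$ gives the third bound. Taking $\theta=\pm e_j/\sigma$ gives the fourth. ∎

*Proof of Theorem 3.3.* First suppose that each $w^{(k)}$ is an exact sample from $\mu_h^{y_k}$. Put $r_k=\mathbb E\|y_k-x^*\|^2$ and $s_k=\mathbb EF(y_k)-f^*\ge0$. Convexity and Lemma 4.9 give
$$\langle\nabla F(y),y-x^*\rangle\ge F(y)-f^*-\Phi .$$
Smoothness gives $\|\nabla F\|^2\le2\gamma(F-f^*)$. Expand the square in the update, and bound the term containing $m_h-m$ by Young's inequality:
$$r_{k+1}\le\Big(1+\frac1n\Big)r_k-\frac{2\alpha}\gamma(s_k-\Phi)+4n\alpha^2\sigma^2\delta+\alpha^2\Big(\frac{4s_k}\gamma+C\sigma^2d\Big).$$

Our parameters satisfy $n\delta\le d$ and $\alpha\le\frac14$. Hence
$$r_{k+1}\le\Big(1+\frac1n\Big)r_k-\frac\alpha\gamma s_k+\frac{2\alpha}\gamma\Phi+C\alpha^2\sigma^2d .\tag{7}$$
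Multiply by $(1+1/n)^{-k-1}\in[1/e,1]$ and sum over $k<n$. Since $\gamma\sigma^2=\tau$,
$$\frac1n\sum_{k<n}s_k\le e\Big(\frac{\gamma r^2}{\alpha n}+2\Phi+C\alpha\tau d\Big)\le C(\tau+\Phi).$$
By Lemma 4.9 and Markov's inequality, the output has excess loss at most $C(\tau+\Phi)$ with probability at least $0.9$. Finally,
$$\gamma\log(1+\lambda_k/\gamma)\le8\log^2(ed)\min\{\lambda_k,\ell\},$$
which gives the stated bound.

It remains to account for inexact sampling. By (7), $r_k\le A^C$. With probability at least $0.95$, all centers of the exact process are therefore within $A^C$ of $x^*$. At such centers $H\le A^C$, because $\|\nabla^2f\|\le d\ell$. By Theorem 3.2, $A^C$ updates then give total variation error at most $1/(20n)$ per call. Coupling the calls leaves success probability at least $0.8$.

For the converse, take $f(x)=\frac12\sum_k\min\{\lambda_k,\ell\}\,(x_k-h/2)^2$. ∎

### 4.4 Proofs of Theorem 3.4 and Proposition 3.5

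*Proof of Theorem 3.4.* For $w\sim\mu^y$, the density of $w-\sigma Z$ at $v$ is
$$(2\pi\sigma^2)^{-d/2}\int e^{-U(x)-\|x-v\|^2/(2\sigma^2)}\,dx\Big/\int e^{-U(x)}\,dx .$$
For $w\sim\mu_h^y$, both integrals become sums. Both exponents satisfy the hypotheses of Lemma 4.1(b). The two densities thus agree everywhere within a factor $e^{\pm2\delta}$, and their total variation distance is at most $2\delta$. This holds for every $y$, so the $M$ calls can be coupled one after another. ∎

*Proof of Proposition 3.5.* By Lemma 4.2, Algorithm 1 leaves the box within $T$ steps with probability at most $\varepsilon$. It can be coupled to agree with the restricted chain until it does so.

By induction, $|e|\le B$. Each worker's average message is therefore within $B/m$ of its sample mean. By Hoeffding's inequality, with probability at least $1-\varepsilon/T$, all $2\rho+1$ estimates in a step have error at most $\tau\varepsilon/T$. On that event, the transition probabilities change by factors within $e^{\pm2\varepsilon/T}$. Each step thus adds at most $3\varepsilon/T$ in total variation. ∎

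## 5 Examples

We report no numerical experiments. The following calculations show what the theorems give and where they stop.

### 5.1 Precision, Data and Model Size

Let $f(W)$ be the average of $\phi_i(W\xi_i/\sqrt p)$ over $n$ examples, with $\xi_i\in[-1,1]^p$. Suppose that the $\phi_i$ are nonnegative on real arguments, that $\phi_i(0)=O(1)$, and that they are holomorphic with bounded second derivatives on a tube of fixed width. This covers least squares, logistic and softmax regression, and a trained layer of fixed width beneath a fixed tanh network. Assumption 1 then holds with $\ell=O(1/p)$ and $R=\Omega(\sqrt p)$.

Take $y=0$, $\sigma=1$ and $\tau=1/n$, so that $\mu$ is the Bayesian posterior under a standard Gaussian prior. Suppose that $p$ is at least a constant multiple of $\log(K/\varepsilon)$. Then Theorem 3.1 gives accuracy $\varepsilon$ at precision
$$\log_2\frac\sigma h=\frac12\log_2\Big(1+\frac np\Big)+\frac12\log_2\log\frac K\varepsilon+O(1).$$
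For $n=O(p)$ and $\varepsilon=d^{-O(1)}$, the moment bound in Lemma 4.2 shows that a variable-length code stores the iterates in $O(\log\log d)$ bits per weight on average.

For logistic regression, $p=d$. Suppose that the normalized feature second-moment matrix has eigenvalues at most $k^{-\beta}$ with $\beta>1$, and that a minimizer of polynomial norm exists. At any *fixed* spacing $h$, Theorem 3.3 gives excess loss $\tilde O(h^2d^{-(1-1/\beta)})$. The loss from quantization therefore decreases with model size, even after full convergence.

### 5.2 Necessity of the Conditions

**The rounding rule matters.** Take $f(x)=\frac\ell2(\sum_jx_j-dh/2)^2$. Run the method of [1] from zero, with exact gradients and nearest-point rounding. All coordinates stay equal, so every quantized iterate has loss at least $\ell d^2h^2/8$. Independent stochastic rounding of the minimizer $\frac h2\mathbf 1$ has expected loss $\ell dh^2/8$. Theorem 3.3 gives $O(\ell h^2\log^4d)$.

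**Logarithmic resolution is necessary.** Take $f=0$, $y=0$ and $\sigma^2=ah^2$, and put $\kappa=e^{-2\pi a}$. The function
$$u(x)=\tfrac13\exp\Big(-\kappa\sum_j\big(1-\cos(2\pi x_j/h)\big)\Big)$$
is a statistic. It equals $\frac13$ on the grid, whereas $\mathbb E_\mu u\le\frac13(1-\kappa/4)^d$. Every law on the grid is therefore at distance at least $\frac13(1-e^{-d\kappa/4})$ from $\mu$. The exponential rate in Corollary 3.1.1 is thus optimal up to the constant in the exponent, and $a$ must be at least of order $\log d$.

**A Hessian bound on real points is not enough.** The loss
$$f(x)=-\frac{\ell h^2}{4\pi^2}\sum_j\big(1-\cos(2\pi x_j/h)\big)$$
satisfies $\|\nabla^2f\|\le\ell$ on $\mathbb R^d$. It vanishes on the grid, together with its gradient. Yet $\mathbb E_\mu f\le-d\ell h^2/(8\pi^2)$ whenever $\sigma\ge h$. Without the bound on the complex strip, a floor of order $d\ell h^2$ is unavoidable.

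## 6 Conclusions

For analytic losses, a grid needs to resolve each weight only separately, and only by a logarithmic margin. At that resolution, single-weight resampling has no spurious nearly stationary states, and its discrepancy from full-precision noisy training is exponentially small. For convex losses it has an optimal spectral gap and attains the best possible quantization loss up to logarithms. Three questions remain open: whether many weights can be updated in parallel at the same resolution, whether the convex bound holds without analyticity, and whether Assumption 1 is needed only on the region that a deep network visits.
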